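# Exact kernel Stein certificates for Rényi differential privacy: non-Gaussian examples and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wirth, Trauthwein and Reinert (2026) showed that the Rényi privacy loss of the Gaussian mechanism, and of the one-dimensional Laplace mechanism, is an exact function of an escort kernel Stein discrepancy. We study how far these identities extend. The Gaussian identity with a constant kernel is not confined to Gaussian noise: for every $\alpha>1$ we construct non-Gaussian noise whose order-$\alpha$ Rényi divergence equals the Gaussian one at every shift. The noise can be analytic and strongly log-concave, or arbitrarily close to a uniform law. Agreement at two orders forces Gaussian noise. The Laplace identity fails as soon as there are two coordinates. For $\alpha\ge2$, no bounded matrix-valued kernel certifies any finite privacy budget once the $\ell_1$ sensitivity exceeds $C/\alpha$ times the noise scale. This order is optimal, and for scalar kernels we find the exact threshold.

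## 1 Introduction

A private release is only useful if its privacy loss can be bounded. In Rényi differential privacy (RDP; Mironov, 2017), this means bounding the Rényi divergence between the output laws on neighbouring datasets. Wirth et al. (2026) proposed to read such a bound off a kernel Stein discrepancy (KSD) between one output law and an escort distribution. They obtain exact identities for Gaussian noise in any dimension and for Laplace noise in dimension one, and inequalities for exponential families. It is then natural to ask which other mechanisms have exact certificates, and whether a well-chosen kernel can always supply one.

For constant kernels, the first question leads to a characterisation problem: if a density has the Gaussian Rényi divergence from all its translates, must it be Gaussian? For orders in $(0,1)$ it must, because the defining integral is a convolution and the theorem of Cramér (1936) applies. This argument does not apply to the orders $\alpha>1$ used in privacy. The closest example we know is the discrete Gaussian of Canonne et al. (2020), which attains the Gaussian value at integer orders, but only for integer shifts.

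Negative results for KSDs are also known. Gorham and Mackey (2017) showed that KSDs with decaying kernels do not control convergence to targets with bounded scores. Duncan et al. (2023) and Carrillo et al. (2024) give classes of kernels for which the Stein log-Sobolev inequality fails. These results concern control of arbitrary alternatives. A privacy certificate need only handle the escorts of one parametric family, and it is exact for the one-dimensional Laplace law, whose score is bounded.

We

1. construct, for each $\alpha>1$, non-Gaussian mechanisms that satisfy the constant-kernel Gaussian identity and its task-aware version exactly;
2. show that the identity at two orders characterises Gaussian noise;
3. prove a lower bound of optimal order for the multivariate Laplace mechanism, valid for all bounded kernels;
4. show that a natural exponential family has an exact certificate only if its sufficient statistic is Gaussian.

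As in Wirth et al. (2026), a certificate uses one KSD, with a kernel fixed across all neighbouring pairs. All proofs are in Appendix A.

## 2 Preliminaries

**Notation and definitions.** Fix $\alpha>1$ and put
$$a=\alpha-1,\qquad \theta=\frac{\alpha-1}{\alpha},\qquad \beta=2\alpha-1 .$$
Let $p$ be a positive density on $\mathbb R^d$ with score $s=\nabla\log p$. The *additive mechanism* with noise $p$ releases $m+X$, where $m$ depends on the dataset and $X\sim p$. Its output law is $P_m$. For a neighbouring pair write $P=P_m$ and $Q=P_{m+\delta}$. Then
$$D_\alpha(\delta):=D_\alpha(Q\|P)=\frac{\log Z_\alpha(\delta)}{\alpha-1},\qquad Z_\alpha(\delta)=\int p(x)^\alpha p(x+\delta)^{1-\alpha}\,dx .$$
The *escort* $Q_{\alpha|P}$ has density proportional to $(dQ/dP)^\alpha$ with respect to $P$.

We call $p$ *$\alpha$-regular* if it is smooth and, for every $R<\infty$,
$$\int\sup_{\|\delta\|\le R}p(x)^\alpha p(x+\delta)^{1-\alpha}\big(1+\|s(x)\|+\|s(x+\delta)\|\big)\,dx<\infty .$$
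Products and invertible linear maps preserve this property.

**The Langevin KSD.** A kernel is a continuous, symmetric, positive semidefinite map $K:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d\times d}$. Let $\rho$ be the Lebesgue density of the escort. We use the score-difference form of the KSD (Wirth et al., 2026, equation (3)):
$$\operatorname{KSD}_K(P,Q_{\alpha|P})^2=\iint G(x)^\top K(x,y)G(y)\,dx\,dy,\qquad G=(s_{Q_{\alpha|P}}-s_P)\,\rho. \tag{1}$$
Laplace scores are understood almost everywhere. We abbreviate (1) by $\operatorname{KSD}_K(m,\delta)^2$.

## 3 Kernel Stein discrepancy and Rényi divergence for additive noise

For $\mathcal N(0,\Sigma)$ noise and the constant kernel $K\equiv\Sigma$, Wirth et al. (2026) obtain
$$D_\alpha(\delta)=\frac1{2\alpha}\operatorname{KSD}_\Sigma(m,\delta)^2\qquad\text{for all }m,\delta. \tag{2}$$
This is the infinite-bandwidth case of their Theorem 4.3, and the form used in their data example. The next proposition describes the noise for which it holds. Its first part specialises their first-variation formula to translations.

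**Proposition 3.1.** *Let $p$ be $\alpha$-regular. For a constant kernel $K\equiv A$,*
$$\operatorname{KSD}_A(m,\delta)^2=\nabla D_\alpha(\delta)^\top A\,\nabla D_\alpha(\delta).$$
*For $\Sigma\succ0$, identity (2) holds if and only if $D_\alpha(\delta)=\frac\alpha2\delta^\top\Sigma^{-1}\delta$ for all $\delta$.*

## 4 KSD as exact privacy certificate

### 4.1 The Gaussian identity

Call a density on $\mathbb R$ *$\alpha$-exact* if it is even, $\alpha$-regular, and satisfies
$$D_\alpha(\delta)=\frac{\alpha\delta^2}{2}\qquad\text{for every }\delta\in\mathbb R .$$
By Proposition 3.1, independent $\alpha$-exact coordinates give (2) with $\Sigma=I_d$.

**Theorem 4.1 (Non-Gaussian exact noise).** *Let $\alpha>1$.*

*(i) For every $\epsilon\in(0,1)$ there is a non-Gaussian, real-analytic, $\alpha$-exact density $p$ with*
$$(1+\epsilon)^{-1}\le-(\log p)''\le(1-\epsilon)^{-1}.$$

*(ii) For every $h\ge1$ there is an $\alpha$-exact density $p_h$ within total variation distance $C_\alpha/h$ of the uniform law on $[-h,h]$. For each fixed $\delta\neq0$, as $h\to\infty$, its divergences satisfy*
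$$D_\gamma(\delta)\to0\quad(1<\gamma<\alpha),\qquad D_\gamma(\delta)\to\infty\quad(\gamma>\alpha).$$

Thus analyticity and strong log-concavity do not single out the Gaussian. Moreover, the exact Gaussian certificate at order $\alpha$, for all shifts at once, implies no privacy bound at any higher order.

Both constructions start from $f\propto p^\alpha$. The condition on $Z_\alpha$ is a convolution equation linking $f$ and $f^{-\theta}$. For fixed $f$ it has an explicit solution, to which we may add any periodic function whose frequencies are zeros of $\hat f$. We choose this periodic term so that it creates the required zeros itself.

The construction cannot be extended to two orders.

**Theorem 4.2 (Two orders).** *Let $p$ be a smooth positive density on $\mathbb R^d$, let $\Sigma\succ0$, and let $1<\alpha<\gamma$. Suppose that for all $\delta$ near $0$,*
$$\frac{D_\gamma(\delta)}{\gamma}\le\frac12\delta^\top\Sigma^{-1}\delta\le\frac{D_\alpha(\delta)}{\alpha}.$$
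*Then $p$ is Gaussian with covariance $\Sigma$. In particular, noise that is regular and satisfies (2) at two orders, with the same $\Sigma$, is Gaussian.*

### 4.2 The Laplace mechanism

Let $p(x)=2^{-d}e^{-\|x\|_1}$, so that shifts are measured in units of the noise scale. In dimension one, Theorem 4.7 of Wirth et al. (2026) shows that the constant-kernel KSD at shift $t$ is
$$\kappa(t)=\frac{1-e^{-\beta|t|}}{1+\theta e^{-\beta|t|}},$$
and that $D_\alpha$ is an increasing function of it. In higher dimensions we ask only for a finite bound.

**Definition 4.3.** A kernel $K$ *certifies* a set of shifts $S\subset\mathbb R^d$ if there are $\epsilon>0$ and $B<\infty$ such that, for all $m,\delta\in\mathbb R^d$,
$$\delta\in S\ \Longrightarrow\ \operatorname{KSD}_K(m,\delta)^2\le\epsilon\ \Longrightarrow\ D_\alpha(\delta)\le B .$$

The first implication says that Laplace mechanisms with shifts in $S$ pass the KSD check. The second says that every Laplace mechanism passing it is $(\alpha,B)$-RDP.

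**Theorem 4.4.** *Let $d\ge2$ and $\alpha>1$.*

*(i) Put $\Gamma(S)=\sup_{\delta\in S}\sum_i\kappa(\delta_i)^2$. If $\Gamma(S)<1$, the constant kernel $I_d$ certifies $S$. If $\Gamma(S)>1$, no bounded diagonal kernel does. This includes all bounded scalar kernels $k(x,y)I_d$.*

*(ii) The constant kernel certifies $\{\|\delta\|_1\le\Delta\}$ whenever $\Delta<1/\alpha$. If any bounded matrix-valued kernel certifies this ball, then*
$$\Delta\le\frac{2}{2\alpha-1}\exp\Big(\frac{C\alpha}{\alpha-1}\Big),$$
*where $C$ is a universal constant.*

For $\alpha\ge2$, the largest certifiable sensitivity is therefore $\Theta(1/\alpha)$, uniformly in $d\ge2$. In dimension one every sensitivity is certifiable.

**Corollary 4.5.** *For $d\ge2$ there is no bounded kernel $K$ and nondecreasing function $F$ such that $D_\alpha(\delta)=F(\operatorname{KSD}_K(m,\delta))$ for all $m,\delta$.*

**Example 4.6 (Histograms).** The $\varepsilon$-differentially private Laplace histogram, under replacement of one record, has shifts $\frac\varepsilon2(e_i-e_j)$. No bounded scalar kernel certifies these shifts once
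$$\varepsilon>\frac{2}{2\alpha-1}\log\frac{\sqrt2+\theta}{\sqrt2-1}.$$
At $\alpha=8$ this happens already for $\varepsilon\ge0.23$.

**Remark 4.7 (Kernel choice).** The obstruction comes from the Hilbert norm in the KSD. Each coordinate's contribution saturates, so two moderate shifts can outweigh one arbitrarily large shift. One can still apply the one-dimensional identity to each coordinate separately. Theorem 4.4 shows that a single bounded kernel on the joint output cannot replace this step.

### 4.3 The exponential mechanism

Let $P_\eta$ have density $\exp(\eta^\top T(x)-A(\eta))h_0(x)$, with $\eta$ in an open convex set $\mathrm H$. Put $P=P_\eta$ and $Q=P_{\eta+\delta}$. Proposition 4.10 of Wirth et al. (2026) states that
$$\operatorname{KSD}_K(P,Q_{\alpha|P})^2=\alpha^2\delta^\top G_K(\eta+\alpha\delta)\,\delta, \tag{3}$$
where $G_K(\zeta)=\mathbb E[J_T(X)K(X,Y)J_T(Y)^\top]$ for independent $X,Y\sim P_\zeta$, and $J_T$ is the Jacobian of $T$.

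**Proposition 4.8.** *Let $K$ be any kernel for which $G_K$ is defined on $\mathrm H$. Suppose there is a function $F$ with $D_\alpha(Q\|P)=F(\operatorname{KSD}_K(P,Q_{\alpha|P}))$ whenever $\eta,\eta+\alpha\delta\in\mathrm H$. Then $T(X)$ is Gaussian under every $P_\eta$.*

## 5 Task-aware KSD certificates

Let $\mathbb S\subset\mathbb R^d$ be a task subspace with orthonormal basis $U$, and let $\Sigma\succ0$. The task-aware kernel of Wirth et al. (2026, Theorem 5.3) uses the matrix $A_{\mathbb S}=\Sigma U(U^\top\Sigma U)^{-1}U^\top\Sigma$.

**Corollary 5.1.** *For every $\alpha>1$, $\Sigma$ and $\mathbb S$, there is non-Gaussian strongly log-concave noise that satisfies both (2) and*
$$D_\alpha\big((U^\top)_\#Q\,\|\,(U^\top)_\#P\big)=\frac1{2\alpha}\operatorname{KSD}_{A_{\mathbb S}}(m,\delta)^2\qquad\text{for all }m,\delta .$$

**Remark 5.2 (Task awareness).** The proof of Theorem 4.4(ii) uses only shifts in two coordinates. It therefore also applies to the projected Laplace release on any coordinate subspace of dimension at least two.

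## 6 Conclusion

At a single order, the constant-kernel Gaussian identity holds for a large class of noise distributions, while at two orders it holds only for the Gaussian. The Laplace identity is specific to dimension one. We have not determined whether non-Gaussian noise can satisfy the Gaussian identity at a fixed finite bandwidth, nor the exact threshold for non-diagonal kernels. The lower bound does not cover unbounded or dataset-dependent kernels.

## A Deferred proofs

### A.1 Proofs for Section 3

**Proof of Proposition 3.1.** Regularity allows differentiation under the integral. Hence $D_\alpha\in C^1$ and $\nabla D_\alpha=-\int s_P\,\rho$. It also gives $\nabla\rho\in L^1$, so $\int\nabla\rho=0$. Thus $\int G=\nabla D_\alpha$, which proves the first claim and the "if" part of the second.

Conversely, assume (2) and put $w(v)=(2D_\alpha(\Sigma^{1/2}v)/\alpha)^{1/2}$. This function is continuous and vanishes only at $0$. By (2), $\|\nabla w\|=1$ elsewhere, so $w(v)\le\|v\|$.

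Suppose $w(v_0)<\lambda\|v_0\|$ for some $\lambda\in(0,1)$. The function $w(v)+\lambda\|v-v_0\|$ attains its minimum, and not at $0$. At the minimiser $\|\nabla w\|\le\lambda$, a contradiction. Hence $w(v)=\|v\|$. ∎

### A.2 Proofs for Subsection 4.1

Let $\nu=\mathcal N(0,\alpha a)$. For an even function $f\ge0$ with $\int f>0$, put $M_f(t)=\int e^{tx}f(x)\,dx$. If $M_f$ is finite everywhere, define
$$g_f(x)=\int\frac{e^{tx}}{M_f(t)}\,\nu(dt).$$
Since $M_f\ge\int f$, the function $g_f$ is entire. On $\mathbb R$ it is even and log-convex, and
$$g_f(x)\ge ce^{|x|},\qquad |g_f^{(j)}(x)|\le C_j(1+|x|)^jg_f(x). \tag{4}$$
For the second bound, split the integral at $|t|=4\alpha a|x|$; the outer part is bounded uniformly in $x$. By Tonelli's theorem,
$$\int f(x)g_f(x+\delta)\,dx=\int e^{t\delta}\nu(dt)=e^{\alpha a\delta^2/2}. \tag{5}$$

**Lemma A.1.** *Let $f>0$ be even, with $M_f$ finite everywhere. Suppose $f^{-\theta}=cg_f+v$, where $c>0$, $v$ is smooth and periodic, and $\int f(x)v(x+\delta)\,dx=0$ for all $\delta$. Then $p=f^{1/\alpha}/c$ is an $\alpha$-exact density.*

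*Proof.* By (5), $\int f(x)f(x+\delta)^{-\theta}dx=ce^{\alpha a\delta^2/2}$. Since $1-\theta=1/\alpha$, the case $\delta=0$ gives $\int p=1$. The general case gives $Z_\alpha(\delta)=e^{\alpha a\delta^2/2}$.

It remains to check regularity. The ratio $f^{-\theta}/g_f$ is positive, continuous and tends to $c$ at infinity, so it is bounded above and away from zero. As $v'$ is bounded, $|s|\le C(1+|g_f'|/g_f)$. Both $g_f$ and $|g_f'|/g_f$ increase with $|x|$. With $y=|x|+R$, the supremum in the definition of regularity is therefore at most
$$Cf(x)\big(g_f(y)+g_f'(y)\big)\le Cf(x)g_f(y+1)\le Cf(x)\big(g_f(x+R+1)+g_f(x-R-1)\big).$$
This is integrable by (5). ∎

**Proof of Theorem 4.1(i).** We take $v$ to be a single cosine. Cosine perturbations at Fourier zeros were used by Barnes et al. (2024) to obtain non-Gaussian solutions of a linear equation in Bayesian estimation. Here the zero must be produced by the perturbation.

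If a density on $\mathbb R$ is proportional to $e^{-V}$ with $0<c_-\le1/V''\le c_+$, then
$$c_-\le\operatorname{Var}X\le c_+,\qquad |\mathbb E(X-\mathbb EX)^3|\le\sqrt5\,c_+^{3/2}. \tag{6}$$
The lower bound is the Cramér–Rao inequality. The other two follow from the Poincaré inequality $\operatorname{Var}\varphi(X)\le c_+\mathbb E\varphi'(X)^2$ (Bakry et al., 2014), applied to $x$ and $(x-\mathbb EX)^2$, and Cauchy–Schwarz.

Let $\mathcal C$ be the set of even $W\in C^2(\mathbb R)$ satisfying
$$W(0)=0,\qquad\frac a{1+\theta\epsilon}\le W''\le\frac a{1-\theta\epsilon},\qquad \operatorname{Lip}(W'')\le\sqrt5\Big(\frac a{1-\theta\epsilon}\Big)^{3/2}.$$
This set is convex, and compact in $C^2_{\rm loc}$ by the Arzelà–Ascoli theorem. Constants below depend only on $\alpha$ and $\epsilon$.

*Step 1: creating a Fourier zero.* For $W\in\mathcal C$, $\omega\ge1$ and $|\eta|\le\frac12$, put
$$\Psi(\eta)=\int(e^{W(x)}+\eta\cos\omega x)^{-1/\theta}\cos\omega x\,dx .$$
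Three integrations by parts give $|\Psi(0)|\le C\omega^{-3}$. Also
$$\Psi'(\eta)=-\frac1\theta\int(e^{W(x)}+\eta\cos\omega x)^{-1/\theta-1}\cos^2\omega x\,dx\le-c<0 .$$
For large $\omega$, the function $\Psi$ thus has a unique zero $\eta_W$, and $|\eta_W|\le C\omega^{-3}$. Set
$$\widetilde W=\log(e^W+\eta_W\cos\omega x),\qquad f=e^{-\widetilde W/\theta}.$$
The function $e^{-W}$ and its first two derivatives are bounded uniformly over $\mathcal C$, so $|\widetilde W''-W''|\le C/\omega$. Since $\theta<1$, we can fix $\omega$ so large that, for all $W\in\mathcal C$,
$$1-\epsilon\le a/\widetilde W''\le1+\epsilon. \tag{7}$$

*Step 2: a self-map of $\mathcal C$.* Put $W^*=\log(g_f/g_f(0))$. The number $(\log M_f)''(t)$ is the variance of the density proportional to $e^{tx}f(x)$. By (6) and (7), it lies in $[(1-\epsilon)/\alpha,(1+\epsilon)/\alpha]$.

Now consider the law of $t$ proportional to $e^{tx}M_f(t)^{-1}\nu(dt)$. The second derivative of its potential lies between the two numbers
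$$\frac1{\alpha a}+\frac{1\pm\epsilon}{\alpha}=\frac{1\pm\theta\epsilon}{a}.$$
Its variance is $(W^*)''(x)$ and its third central moment is $(W^*)'''(x)$. Hence (6) gives $W^*\in\mathcal C$.

*Step 3: the fixed point.* If $W_n\to W$ in $\mathcal C$, dominated convergence and $\Psi'\le-c$ give $\eta_{W_n}\to\eta_W$. Dominated convergence then gives pointwise convergence of $M_{f_n}$ and of $g_{f_n}$. By compactness, $W_n^*\to W^*$ in $\mathcal C$.

The Schauder–Tychonoff theorem now yields $W=W^*$, that is,
$$f^{-\theta}=g_f/g_f(0)+\eta_W\cos\omega x .$$
As $f$ is even and $\Psi(\eta_W)=0$, we have $\int f(x)\cos\omega(x+\delta)\,dx=0$ for every $\delta$. By Lemma A.1, $p\propto e^{-\widetilde W/a}$ is $\alpha$-exact. It is analytic, and (7) gives the stated curvature bounds. It is not Gaussian, because the Fourier transform of $p^\alpha$ vanishes at $\omega$. ∎

**Proof of Theorem 4.1(ii).** Here $v$ arises as a Lagrange multiplier. The functional is analogous to those used for moment measures by Cordero-Erausquin and Klartag (2015) and Santambrogio (2016). Nakamura and Tsuji (2024) study a related comparison between $M_f$ and $\int f^{1/\alpha}$.

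Let $J=[-h,h]$. Call $f\ge0$ *admissible* if it is even, $\int\log M_f\,d\nu<\infty$, and
$$\sum_{k\in\mathbb Z}f(x+2hk)=1\quad\text{a.e.} \tag{8}$$
Then $f\le1$, $M_f$ is finite everywhere, and $\int f\varphi=\int_J\varphi$ for every bounded $2h$-periodic $\varphi$. The indicator $\mathbf 1_J$ is admissible. We minimise
$$\mathcal F(f)=\int\log M_f\,d\nu-\alpha\log N(f),\qquad N(f)=\int f^{1/\alpha}.$$

*Step 1: a priori bounds.* In this step constants depend only on $\alpha$. Write $y=|x|-h$ and put
$$E=\frac12\int_{J^c}f(x)(e^{y}-1)\,dx,\qquad \ell=\log(1+E).$$
Let $\bar x\in J$ represent $x$ modulo $2h$. By (8),
$$M_f(t)-M_{\mathbf 1_J}(t)=\int_{J^c}f(x)(\cosh tx-\cosh t\bar x)\,dx\ge0 .$$
For $t\ge1$ the bracket is at least $\sinh(th)(e^{ty}-1)$, while $M_{\mathbf 1_J}(t)=2\sinh(th)/t$. Hence $M_f(t)\ge(1+E)M_{\mathbf 1_J}(t)$ for $t\ge1$.

For $R\ge1$, Hölder's inequality gives
$$\int_{y>R}f^{1/\alpha}\le\Big(\int_{y>R}fe^y\Big)^{1/\alpha}\Big(\int_{y>R}e^{-y/a}\Big)^{\theta}\le C(Ee^{-R})^{1/\alpha}. \tag{9}$$
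Taking $R=1+\ell$ and using $f\le1$, we get $\int_{J^c}f^{1/\alpha}\le C(1+\ell)$. Therefore
$$\mathcal F(f)-\mathcal F(\mathbf 1_J)\ge\nu([1,\infty))\,\ell-\alpha\log\big(1+C(1+\ell)\big).$$
So $\mathcal F$ is bounded below, and
$$\mathcal F(f)\le\mathcal F(\mathbf 1_J)\quad\Longrightarrow\quad E\le C\ \text{ and }\ \int_{J^c}f^{1/\alpha}\le C. \tag{10}$$

*Step 2: existence.* Take a minimising sequence with $\mathcal F(f_n)\le\mathcal F(\mathbf 1_J)$. It is bounded in $L^2$, so a subsequence converges weakly to an even $f\ge0$. By (9) and (10) the tails are uniformly small, so (8) passes to the limit.

We have $M_f\le\liminf M_{f_n}$ and $M_{f_n}\ge1$, so Fatou's lemma applies to the first term of $\mathcal F$. On a bounded interval, $\int f^{1/\alpha}$ is concave and $L^2$-continuous, hence weakly upper semicontinuous. Together with (9), this gives $N(f)\ge\limsup N(f_n)$. Thus $f$ is an admissible minimiser.

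*Step 3: the multiplier.* Write $g=g_f$ and $N=N(f)$. For each $x$ there is a unique $v(x)>-N\min_kg(x+2hk)$ with
$$\sum_k\big(Ng(x+2hk)+v(x)\big)^{-1/\theta}=1,$$
since the sum decreases continuously from $\infty$ to $0$. The function $v$ is even and $2h$-periodic. By (4) the series can be differentiated termwise, so $v$ is smooth by the implicit function theorem.

Put $f^*=(Ng+v)^{-1/\theta}$. It satisfies (8). Both $\int f^*g$ and $N(f^*)$ are at most a constant times $\int g^{-1/a}<\infty$. For $f_\lambda=(1-\lambda)f+\lambda f^*$, concavity gives
$$\int\log\frac{M_{f_\lambda}}{M_f}\,d\nu\le\lambda\int(f^*-f)g,\qquad N(f_\lambda)\ge N+\lambda\big(N(f^*)-N\big).$$
So $f_\lambda$ is admissible. Using $\mathcal F(f_\lambda)\ge\mathcal F(f)$ and letting $\lambda\downarrow0$ yields
$$\int\big(Ngf-\alpha f^{1/\alpha}\big)\le\int\big(Ngf^*-\alpha(f^*)^{1/\alpha}\big).$$
By (8), $\int vf=\int vf^*$, so we may replace $Ng$ by $Ng+v$ on both sides. But $f^*(x)$ is the unique minimiser of $z\mapsto(Ng(x)+v(x))z-\alpha z^{1/\alpha}$ on $[0,\infty)$. Hence $f=f^*$ almost everywhere, and we may take $f^{-\theta}=Ng+v$.

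Multiply this identity by $f$ and integrate. By (5) and (8), $N=N+\int_Jv$. Consequently
$$\int f(x)v(x+\delta)\,dx=\int_Jv=0\qquad\text{for all }\delta .$$
By Lemma A.1, $p_h=f^{1/\alpha}/N$ is $\alpha$-exact.

*Step 4: the limit.* By (8) and (10),
$$\int_J(1-f^{1/\alpha})\le\int_J(1-f)=\int_{J^c}f\le\int_{J^c}f^{1/\alpha}\le C_\alpha .$$
Thus $\|f^{1/\alpha}-\mathbf 1_J\|_1\le2C_\alpha$, and normalising gives the total variation bound.

For fixed $\delta\ne0$, it follows that $r_h=dQ/dP$ satisfies $\mathbb E_P|r_h-1|\to0$. On the other hand, $\mathbb E_Pr_h^\alpha=e^{\alpha a\delta^2/2}>1$ for every $h$. For $1<\gamma<\alpha$, uniform integrability gives $\mathbb E_Pr_h^\gamma\to1$. For $\gamma>\alpha$, boundedness of $\mathbb E_Pr_h^\gamma$ along a sequence $h\to\infty$ would force $\mathbb E_Pr_h^\alpha\to1$ along it, which is false. ∎

**Proof of Theorem 4.2.** After a linear change of variables, $\Sigma=I_d$. Fix a unit vector $e$, let $t$ be small, and put $\psi=\sqrt p$ and $\ell_t(x)=\log(p(x+te)/p(x))$. Define
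$$\Phi(y)=\int\psi(x)\psi(x+te)\cosh\big(\sqrt y\,\ell_t(x)\big)\,dx=\sum_{k\ge0}c_ky^k .$$
All $c_k$ are nonnegative. So the divided differences of $\Phi$ at nonnegative nodes are nonnegative and increase in each node.

For any order $\lambda$, we have $\Phi((\lambda-\frac12)^2)=\frac12(Z_\lambda(te)+Z_\lambda(-te))$. Put
$$y_0=\tfrac14,\qquad y_1=(\alpha-\tfrac12)^2,\qquad y_2=(\gamma-\tfrac12)^2,\qquad \Phi_0(y)=e^{(y-y_0)t^2/2}.$$
Then $\Phi(y_0)=\Phi_0(y_0)=1$, and the hypothesis gives $\Phi(y_1)\ge\Phi_0(y_1)$ and $\Phi(y_2)\le\Phi_0(y_2)$. Hence
$$\Phi_0[y_0,y_1]\le\Phi[y_0,y_1]\le\Phi[y_0,y_2]\le\Phi_0[y_0,y_2],$$
$$0\le c_2\le\Phi[0,y_0,y_1]\le\Phi[y_0,y_1,y_2]\le\Phi_0[y_0,y_1,y_2]=\frac{t^4}8+O(t^6). \tag{11}$$
Here $\Phi_0[y_0,y]=t^2/2+(y-y_0)t^4/8+O(t^6)$. Newton's formula
$$\Phi(0)=1-y_0\Phi[y_0,y_1]+y_0y_1\Phi[0,y_0,y_1]$$
therefore gives
$$1-\frac{t^2}8-O(t^4)\le\Phi(0)\le1-\frac{t^2}8+\frac{t^4}{128}+O(t^6).$$

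By Plancherel's theorem, $\Phi(0)=\mathbb E\cos(t\Xi)$, where $\Xi=e^\top\xi$ and $\xi$ has density proportional to $|\hat\psi|^2$. Thus $\mathbb E\Xi^2=1/4$. Fatou's lemma applied to $\cos z-1+z^2/2\ge0$ gives $\mathbb E\Xi^4\le3/16$. In other words, $\|\partial_e\psi\|_2^2=1/4$ and $\|\partial_e^2\psi\|_2^2\le3/16$.

Write $S=\partial_e\log p$ and $S'=\partial_eS$. We obtain
$$\mathbb E_pS^2=1,\qquad\mathbb E_p\Big(\frac{S'}2+\frac{S^2}4\Big)^2\le\frac3{16},\qquad\mathbb E_pS^4\le3,$$
where the last bound is Fatou's lemma applied to $c_2$ in (11). In particular $\mathbb E_pS'^2<\infty$.

The functions $pS$ and $pS^3$ and their $e$-derivatives are integrable, so $\mathbb E_pS'=-1$ and $3\,\mathbb E_pS'S^2=-\mathbb E_pS^4$. Expanding the square,
$$\frac14\mathbb E_pS'^2\le\frac3{16}+\frac1{48}\mathbb E_pS^4\le\frac14 .$$
Hence $\mathbb E_p(S'+1)^2\le0$, so $\partial_e^2\log p\equiv-1$. Since $e$ was arbitrary, $\nabla^2\log p\equiv-I_d$. The last claim follows from Proposition 3.1. ∎

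### A.3 Proofs for Subsection 4.2

**The escort in Fourier variables.** First take $d=1$ and a shift $t\ge0$, and put the origin at the mode of $Q$. With $u=e^{-\beta t}$, the escort density is
$$\rho_t(x)=\frac{\beta}{2\alpha(1+\theta u)}\begin{cases}e^{-x},&x>0,\\ e^{\beta x},&-t\le x\le0,\\ ue^{x+t},&x<-t.\end{cases}$$
The function $G$ in (1) is $g_t=2\alpha\mathbf 1_{(-t,0)}\rho_t$. Write $\hat g(\xi)=\int e^{i\xi x}g(x)\,dx$, $\tau=\xi/\beta$ and $z=ue^{-i\xi t}$. Direct integration gives
$$\hat g_t=\frac{1-z}{(1+\theta u)(1+i\tau)},\qquad\hat\rho_t=\frac1{(1+\theta u)(1+i\tau)}\Big(\frac1{1-i\xi}+\frac{\theta z}{1+i\xi}\Big). \tag{12}$$
By reflection, $\hat\rho_{-t}=\overline{\hat\rho_t}$ and $\hat g_{-t}=-\overline{\hat g_t}$. These functions converge uniformly as $t\to\infty$, which defines them at the shifts $\pm\infty$.

In dimension $d$, with the same centring, write $G_\delta$ for the field in (1). Its Fourier transform has components
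$$(\hat G_\delta)_i(\xi)=\hat g_{\delta_i}(\xi_i)\prod_{j\ne i}\hat\rho_{\delta_j}(\xi_j). \tag{13}$$

**Lemma A.2.** *For all $t$ and $\xi$, we have $|\hat g_t|\ge\kappa(t)|\hat g_\infty|$ and $|\hat\rho_t|\ge\hat\rho_0=(1+\xi^2)^{-1}$.*

*Proof.* We may take $t\ge0$. The first bound is $|1-z|\ge1-u$. For the second, put $w=(1+i\xi)e^{i\xi t/2}$. By (12),
$$(1+\tau^2)\frac{|\hat\rho_t|^2}{\hat\rho_0^2}=\frac{|w+\theta u\bar w|^2}{(1+\theta u)^2}=1+\xi^2-\frac{4\theta u}{(1+\theta u)^2}(\operatorname{Im}w)^2 .$$
We have $|\operatorname{Im}w|\le|\xi|(1+t/2)$. Since $(1-\theta)/(1+\theta)=1/\beta$, the inequality $e^x\ge1+x$ gives
$$\frac{1+\theta u}{(1+\theta)\sqrt u}=\frac{e^{\beta t/2}+\theta e^{-\beta t/2}}{1+\theta}\ge1+\frac t2 .$$
The subtracted term is therefore at most $4\theta\xi^2/(1+\theta)^2=\xi^2-\tau^2$. ∎

**Lemma A.3.** *Suppose a bounded kernel $K$ certifies $S$. Then there is a finite positive semidefinite matrix measure $\mu$, diagonal if $K$ is, such that $\|F\|_\mu^2=\int F^*\,d\mu\,F$ satisfies*
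$$\|\hat G_\delta\|_\mu\le1\ \text{ for }\delta\in S,\qquad\|\hat G_\delta\|_\mu\ge1\ \text{ if some }\delta_i=\pm\infty .$$

*Proof.* Rescale $K$ so that $\epsilon=1$. Average $K(x+m,y+m)$ over $m\in[-n,n]^d$. A subsequence of these averages converges weak-$*$ in $L^\infty$. The limit is invariant under simultaneous translations, so it equals $k(x-y)$ almost everywhere. The matrix function $k$ is bounded and positive definite as a distribution.

By the Bochner–Schwartz theorem there is a matrix measure $\mu$, finite because $k$ is bounded, such that
$$\iint G(x)^\top k(x-y)G(y)\,dx\,dy=\|\hat G\|_\mu^2\qquad\text{for all real }G\in L^1 .$$
Thus $\|\hat G_\delta\|_\mu^2$ is a limit of averages of $\operatorname{KSD}_K(m,\delta)^2$ over $m$. It is at most $1$ on $S$, and at least $1$ whenever $D_\alpha(\delta)>B$. The latter holds for all large $\|\delta\|$, and uniform convergence in (12) extends the bound to infinite shifts. ∎

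**Proof of Theorem 4.4(i).** For $K\equiv I_d$, evaluating (13) at $\xi=0$ gives $\operatorname{KSD}^2=\sum_i\kappa(\delta_i)^2$. Since $\kappa(t)\to1$ as $|t|\to\infty$, a bound $\epsilon<1$ on this sum bounds every $|\delta_i|$. This proves the first claim.

Now let a bounded diagonal kernel certify $S$. For $\delta\in S$, (13) and the two lemmas give
$$1\ge\|\hat G_\delta\|_\mu^2=\sum_i\int|(\hat G_\delta)_i|^2\,d\mu_{ii}\ge\sum_i\kappa(\delta_i)^2\|\hat G_{\infty e_i}\|_\mu^2\ge\sum_i\kappa(\delta_i)^2 .$$
Hence $\Gamma(S)\le1$. ∎

**Proof of Theorem 4.4(ii).** For $t\ge0$ we have $\kappa'(t)=\beta(1+\theta)u/(1+\theta u)^2\le\alpha$. So $\sum_i\kappa(\delta_i)^2\le\alpha^2\|\delta\|_1^2$, and part (i) gives the first claim.

Suppose a bounded kernel certifies the ball, and take $\mu$ from Lemma A.3. Put $L=\beta\Delta/2$. We must show that $\log L\le C/\theta$, and may assume $L\ge e$. All constants below are universal.

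*Step 1: two identities.* Write $\mathbf e_t=(\hat\rho_t,\hat g_t)$. For $t\ge0$ and $z_\pm=ue^{\mp i\xi t}$, formula (12) gives
$$(1+\theta u)\,\mathbf e_{\pm t}=(1-z_\pm)\,\mathbf e_{\pm\infty}+(1+\theta)z_\pm\,\mathbf e_0, \tag{14}$$
$$(1+i\tau)\,\mathbf e_{\infty}+(1-i\tau)\,\mathbf e_{-\infty}=2\,\mathbf e_0. \tag{15}$$
Let $\mathcal G(t_1,t_2)=\hat G_{(t_1,t_2,0,\dots,0)}$. By (13), it is bilinear in $\mathbf e_{t_1}(\xi_1)$ and $\mathbf e_{t_2}(\xi_2)$, and $\mathcal G(0,0)=0$.

Let $\sigma_1,\sigma_2$ be independent uniform signs. We use the semi-inner product $\langle F,F'\rangle=\mathbb E_\sigma\int F^*\,d\mu\,F'$ and its seminorm $\|\cdot\|$. Multiplication by a scalar function $\varphi$ has norm at most $\sup|\varphi|$. Put
$$H=\mathcal G(\sigma_1\infty,\sigma_2\infty),\qquad X=\mathcal G(\sigma_1\infty,0),\qquad Y=\mathcal G(0,\sigma_2\infty).$$

*Step 2: upper bounds.* Take $t=\Delta/2$, so that $u=e^{-L}$, and let $z_j=ue^{-i\sigma_j\xi_jt}$. By (14),
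$$(1+\theta u)\,\mathcal G(\sigma_1t,0)=(1-z_1)X,\qquad(1+\theta u)\,\mathcal G(0,\sigma_2t)=(1-z_2)Y,$$
$$(1+\theta u)^2\mathcal G(\sigma_1t,\sigma_2t)=(1-z_1)(1-z_2)H+(1+\theta)\big(z_2(1-z_1)X+z_1(1-z_2)Y\big).$$
All these shifts lie in the ball. Lemma A.3 therefore gives
$$\|X\|,\ \|Y\|,\ \|H\|\le1+Ce^{-L}. \tag{16}$$

*Step 3: orthogonality.* Put $\tau_j=\xi_j/\beta$ and $\lambda_j=1+i\sigma_j\tau_j$. The modulus $|\lambda_j|$ does not depend on the signs. By (15),
$$\mathbb E[\lambda_2H\mid\sigma_1]=X,\qquad\mathbb E[\lambda_1H\mid\sigma_2]=Y,\qquad\mathbb E[\lambda_1\lambda_2H]=0. \tag{17}$$
The conditional expectations of $\lambda_1\lambda_2H/|\lambda_1\lambda_2|$ given $\sigma_1$ and given $\sigma_2$ have mean zero, so they are orthogonal. Bessel's inequality yields
$$\|H\|^2\ge\big\|X/|\lambda_2|\big\|^2+\big\|Y/|\lambda_1|\big\|^2. \tag{18}$$
It remains to show that each term on the right is nearly $1$ when $L$ is large.

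*Step 4: concentration at low frequencies.* Let $V=(1+\theta)X-H$, so $\|V\|\le C$. For $r\ge0$, identity (14) gives
$$(1+\theta e^{-r})\,\mathcal G(\sigma_1\infty,\sigma_2r/\beta)=H+e^{-r}e^{-i\sigma_2\tau_2r}V .$$
By Lemma A.3, the left side has norm at least $1+\theta e^{-r}$. Squaring and using (16),
$$\operatorname{Re}\langle H,e^{-i\sigma_2\tau_2r}V\rangle\ge\theta-C(e^{-r}+e^{r-L}). \tag{19}$$

Put $\eta=1/\log L$ and average (19) against the probability measure $\eta\,dr/r$ on $[1,L]$. The error term averages to at most $C\eta$. Define
$$\phi=\min\{1,\eta\log^+(1/|\tau_2|)\}.$$
Substituting $y=|\tau_2|r$ and splitting the integral at $y=1$ shows that
$$\Big|\eta\int_1^Le^{-i\sigma_2\tau_2r}\frac{dr}r-\phi\Big|\le3\eta .$$
Here we used $|e^{iy}-1|\le y$, and $|\int_A^{A'}e^{iy}dy/y|\le2$ for $1\le A\le A'$. Consequently
$$(1+\theta)\operatorname{Re}\langle H,\phi X\rangle-\langle H,\phi H\rangle\ge\theta-C\eta. \tag{20}$$

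The function $\phi$ vanishes for $|\tau_2|\ge1$ and satisfies $|\tau_2|\phi\le\eta$. So both $\lambda_2\phi$ and $\phi/|\lambda_2|^2$ are within $\eta$ of $\phi$. By (17),
$$\operatorname{Re}\langle H,\phi X\rangle\le\operatorname{Re}\langle\lambda_2H,\phi X\rangle+C\eta=\langle X,\phi X\rangle+C\eta .$$
By (17) and the conditional Jensen inequality,
$$\langle H,\phi H\rangle\ge\langle X,\phi|\lambda_2|^{-2}X\rangle\ge\langle X,\phi X\rangle-C\eta .$$
Substituting these into (20) gives $\theta\langle X,\phi X\rangle\ge\theta-C\eta$. Since $\phi\le|\lambda_2|^{-2}+\eta$,
$$\big\|X/|\lambda_2|\big\|^2\ge1-C\eta/\theta .$$
Exchanging the coordinates gives the same bound for $Y/|\lambda_1|$. Now (16) and (18) imply $1+Ce^{-L}\ge2-C\eta/\theta$. As $e^{-L}\le\eta$, we conclude that $\log L\le C/\theta$. ∎

**Proof of Corollary 4.5.** Suppose $K$ and $F$ exist, and let $S$ be any $\ell_1$ ball. Choose $\delta_0$ with $D_\alpha(\delta_0)>\sup_SD_\alpha$. By monotonicity of $F$, the kernel certifies $S$ with $\epsilon=\operatorname{KSD}_K(0,\delta_0)^2>0$ and $B=D_\alpha(\delta_0)$. For a large ball this contradicts Theorem 4.4(ii). ∎

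### A.4 Proofs for Subsection 4.3 and Section 5

**Proof of Proposition 4.8.** Fix $\zeta\in\mathrm H$, and for small $\delta$ take $\eta=\zeta-\alpha\delta$. By (3), the KSD is then an even function of $\delta$. Hence so is
$$D_\alpha(Q\|P)=\frac{A(\zeta)-\alpha A(\zeta-a\delta)+aA(\zeta-\alpha\delta)}{a}.$$
Its cubic Taylor term is $-\frac{\alpha\beta}{6}\nabla^3A(\zeta)[\delta,\delta,\delta]$, which must vanish. So $A$ is quadratic on $\mathrm H$. The cumulant generating function of $T(X)$ is therefore quadratic near $0$, and $T(X)$ is Gaussian. ∎

**Proof of Corollary 5.1.** Let $r=\dim\mathbb S$, and choose an orthogonal matrix $O$ whose first $r$ columns span $\Sigma^{1/2}\mathbb S$. Take the noise $\Sigma^{1/2}OY$, where $Y$ has independent coordinates with a density from Theorem 4.1(i). With $\delta'=O^\top\Sigma^{-1/2}\delta$, additivity over coordinates gives
$$D_\alpha(\delta)=\frac\alpha2\|\delta'\|^2=\frac\alpha2\delta^\top\Sigma^{-1}\delta .$$
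By Proposition 3.1, identity (2) holds.

The matrix $U^\top\Sigma^{1/2}O$ has the form $(M,0)$ with $M$ invertible. The projected divergence is therefore
$$\frac\alpha2\sum_{i\le r}(\delta_i')^2=\frac\alpha2\,\delta^\top U(U^\top\Sigma U)^{-1}U^\top\delta=\frac1{2\alpha}\nabla D_\alpha(\delta)^\top A_{\mathbb S}\nabla D_\alpha(\delta).$$
Proposition 3.1 identifies the last expression with $\frac1{2\alpha}\operatorname{KSD}_{A_{\mathbb S}}(m,\delta)^2$. ∎
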